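# Implicit Functions for Nondifferentiable Mappings with an Optimal Almost-Everywhere Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian's constrained implicit function theorems for inclusions $0\in F(x,u)+G(x,u)$ are strengthened. Under a weakened form of γ-G inverse differentiability, with Lipschitz dependence on the parameter and closed solution sets, a single-valued implicit function is constructed. It is continuous, with an explicit modulus, almost everywhere for any prescribed probability measure concentrated on a separable set of parameters. If the parameter or the unknown is finite dimensional, every concave modulus $\omega$ with $\int_0^1dt/\omega(t)<\infty$ can be attained. Examples with set-valued $G$ show that this condition cannot be weakened in either case.

**Key Words.** γ-G inverse differentiability, implicit function theorems, nonconvex selections, random partitions, Osgood condition.

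## 1. Introduction

The subject of this paper is the regularity of single-valued solutions $x=\psi(u)$ of

$$0\in F(x,u)+G(x,u),\qquad x\in K,$$

where $F$ is γ-G inverse differentiable in $x$ and $G$ is Lipschitz in $x$.

Using the inverse derivative of Ref. 2, Bian (Ref. 1, Theorems 3.1 and 3.2) obtained solutions $x_u$ that tend to $x_0$ as $u\to u_0$. For data that are Lipschitz in $u$, he also showed that the set of all solutions is pseudo-Lipschitz. Conclusions of this kind now belong to the general theory of metric regularity (Refs. 3–6). They do not say how regular one solution $u\mapsto x_u$ can be away from $u_0$, and general selection theorems (Ref. 7) supply only measurability. Better selections are known under further assumptions. One is convexity of the values (Refs. 8 and 9). Another is Gâteaux differentiability with a locally uniform approximate right inverse, as in the theorem of Ekeland and Séré (Ref. 10). Others are a single real parameter with compact values (Ref. 11) and polynomial structure (Ref. 12). Without such assumptions, a continuous selection need not exist.

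We first weaken the differentiability hypothesis so that both theorems of Ref. 1 are covered together. We then show that, for Lipschitz dependence on $u$ and under a closedness condition, one implicit function can be chosen with an explicit modulus of continuity at almost every parameter. When $u$ or $x$ is finite dimensional, the modulus can be $t\log^\alpha(1/t)$ for any $\alpha>1$, and we determine exactly which concave moduli can be guaranteed. Finally, we show that no exponent $\alpha<1$ can be guaranteed even for $u\in\mathbb R^2$, Lebesgue measure and $x\in\ell^2$. To our knowledge, these selection theorems and their sharpness are new.

The random partitions used below come from Refs. 13 and 14; see also Ref. 15. Placing double covers at all scales and counting the holes that they force is an idea of Schioppa (Ref. 16), who used it to exclude Lipschitz surfaces. His Hilbert space construction needs square-summable amplitudes, so our example in $\ell^2$ is built differently.

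## 2. Contingent Inverse Differentiability

We write $B_X(x,r)$ and $\overline B_X(x,r)$ for open and closed balls, and $B_Y$ for the open unit ball of $Y$. The symbol $\log$ denotes the logarithm to base 2. Set-valued mappings, other than solution mappings, have nonempty values. A mapping $F$ is Lipschitz with constant $k$ if $d(y,F(x'))\le k\,d(x,x')$ whenever $y\in F(x)$.

In Ref. 1, $\Gamma:Y\to X$ is a γ-G inverse derivative of $F$ at $x$ if

$$F(x)+hw+o(h)\subset F(x+h\Gamma w)+h\gamma\|w\|\overline B_Y$$

for every $w\in Y$ and all small $h>0$ with $x+h\Gamma w$ in the domain of $F$. We need less.

**Definition 2.1.** Let $X,Y$ be normed spaces, $K\subset X$, $\gamma\ge0$ and $M>0$. A mapping $F:K\to2^Y$ is *contingently $(\gamma,M)$-inverse differentiable* at $x\in K$ if the following holds. For every $y\in F(x)$, every unit vector $e\in Y$ and every $\varepsilon>0$, there are $h\in(0,\varepsilon)$, $x'\in K$ and $y'\in F(x')$ with

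$$\|x'-x\|\le(M+\varepsilon)h,\qquad \|y'-y-he\|\le(\gamma+\varepsilon)h.$$

Conditions of this type, and the use of Ekeland's principle in Proposition 2.2, are standard (Refs. 3–5). This section is included to fix the constants.

**Proposition 2.1.** Let $K\subset\Omega\subset X$. Suppose that $F:\Omega\to2^Y$ has a γ-G inverse derivative $\Gamma$ at $x\in K$, with $\|\Gamma w\|\le M\|w\|$ on $B_Y$.

(i) If $K$ is a convex cone containing $\Gamma B_Y$, then $F|_K$ is contingently $(\gamma,M)$-inverse differentiable at $x$.

(ii) Suppose that $F$ is defined and Lipschitz with constant $k_1$ near $x$, and that $\Gamma B_Y\subset T_K(x)+\sigma\Gamma B_Y$, where $T_K(x)$ is the contingent cone and $\sigma\ge0$. Then the same holds with the constants $(\gamma+\sigma k_1M,(1+\sigma)M)$.

**Proof.** Fix $y,e$ and $s\in(0,1)$, and put $z=\Gamma(se)$. For small $t>0$, there is $y_t\in F(x+tz)$ with $\|y_t-y-tse\|\le\gamma ts+o(t)$. For (i), take $x'=x+tz$ and $h=ts$.

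For (ii), there is $v\in T_K(x)$ with $\|v-z\|\le\sigma M$, so $\|v\|\le(s+\sigma)M$. Choose $t_n\downarrow0$ and $v_n\to v$ with $x_n=x+t_nv_n\in K$. Some point of $F(x_n)$ is within $\sigma k_1Mt_n+o(t_n)$ of $y_{t_n}$. Take $h=st_n$, with $s$ close to 1 and $n$ large. □

**Proposition 2.2.** Let $X,Y$ be Banach spaces, let $K\subset X$ be closed, and put $K_\delta=K\cap B_X(x_0,\delta)$. Suppose that $F,G:K\to2^Y$ satisfy the following conditions:

(a) Their graphs over $K_\delta$ are closed in $K_\delta\times Y$.

(b) $G$ is Lipschitz with constant $k$ on $K_\delta$.

(c) $F$ is contingently $(\gamma,M)$-inverse differentiable at each point of $K_\delta$, and $\gamma+kM<1$.

Put $\kappa=M/(1-\gamma-kM)$, and let $\kappa'>\kappa$ and $0<\theta\le M/2$. If $x\in K_\delta$, $y\in F(x)$, $z\in G(x)$ and $\|x-x_0\|+\kappa'\|y+z\|<\delta$, then there are $\hat x\in K_\delta$ and $\hat y\in F(\hat x)\cap(-G(\hat x))$ with

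$$\max\{\|\hat x-x\|,\theta\|\hat y-y\|\}\le\kappa'\|y+z\|.$$

**Proof.** Choose $\delta'$ strictly between $\|x-x_0\|+\kappa'\|y+z\|$ and $\delta$. Consider the triples $(x',y',z')$ with $x'\in K\cap\overline B_X(x_0,\delta')$, $y'\in F(x')$ and $z'\in G(x')$. They form a complete space for the metric $D$ induced by the norm $\max\{\|x'\|,\theta\|y'\|,\theta\|z'\|\}$.

Apply Ekeland's principle to $f=\|y'+z'\|$. We obtain $\hat\zeta=(\hat x,\hat y,\hat z)$, within $\kappa'\|y+z\|$ of $(x,y,z)$, such that $f(\hat\zeta)\le f(\zeta)+D(\zeta,\hat\zeta)/\kappa'$ for all $\zeta$. In particular, $\|\hat x-x_0\|<\delta'$.

Suppose that $f(\hat\zeta)>0$. Use Definition 2.1 at $(\hat x,\hat y)$, with $e=-(\hat y+\hat z)/f(\hat\zeta)$ and small $\varepsilon$. Choose $z'\in G(x')$ with $\|z'-\hat z\|\le(kM+(k+1)\varepsilon)h$. Both $\|y'-\hat y\|$ and $\|z'-\hat z\|$ are at most $2h$. Hence $\zeta=(x',y',z')$ satisfies

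$$D(\zeta,\hat\zeta)\le(M+\varepsilon)h,\qquad f(\zeta)\le f(\hat\zeta)-(1-\gamma-kM-(k+2)\varepsilon)h.$$

Letting $\varepsilon\to0$ gives $\kappa'\le\kappa$, which is false. So $\hat y+\hat z=0$. □

## 3. Implicit Function Theorems

The implicit mapping is

$$W(u)=\{x\in K_\delta:0\in F(x,u)+G(x,u)\}.$$

The following conditions will be used.

**(H1)** $X,Y$ are Banach spaces, $U$ is a metric space, $K\subset X$ is closed, $x_0\in K$, $u_0\in U$, $\delta,r>0$, and $F,G:K\times U\to2^Y$.

**(H2)** For $u\in B_U(u_0,r)$, the mappings $F(\cdot,u)$ and $G(\cdot,u)$ satisfy (a)–(c) of Proposition 2.2, with $k,\gamma,M$ independent of $u$.

**(H3)** $x_0\in W(u_0)$ and, for each $x\in K_\delta$, the mapping $F(x,\cdot)+G(x,\cdot)$ is Lipschitz with constant $l>0$ on $B_U(u_0,r)$.

**(H4)** Either (a) $W(u)$ is closed in $K_\delta$ for each $u\in B_U(u_0,r)$, or (b) for each $x\in K_\delta$, the mappings $F(x,\cdot)$ and $G(x,\cdot)$ are Lipschitz on $B_U(u_0,r)$ with constants whose sum is at most $l$.

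Under (H3), we fix any $L>\kappa l$ and put

$$\eta=\min\{r,\delta/(12L)\},\qquad V=B_U(u_0,\eta).$$

A nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ is *admissible* if $\sum_{i\ge0}1/\varphi(i)\le1$. For a Borel probability measure $\mu$ on $V$, let

$$h_\mu(u,s)=\log\frac1{\mu(\overline B_V(u,s))}.$$

**Theorem 3.1.** Suppose that (H1) and (H2) hold.

(i) If $u\in B_U(u_0,r)$, $x\in K_\delta$ and $\|x-x_0\|+\kappa\,d(0,F(x,u)+G(x,u))<\delta$, then

$$d(x,W(u))\le\kappa\,d(0,F(x,u)+G(x,u)).$$

(ii) If (H3) also holds, then $d(x,W(v))\le\kappa l\,d(u,v)$ for $u,v\in V$ and $x\in W(u)\cap B_X(x_0,2\delta/3)$.

(iii) Suppose that (H3) and (H4) also hold. Let $\mu$ be a Borel probability measure on $V$ concentrated on a separable set, let $\varphi$ be admissible, and let $\varepsilon\in(0,1)$. Then there are $\psi:V\to K$ and a Borel function $g:V\to[1,\infty]$ such that

$$\psi(u)\in W(u),\qquad\|\psi(u)-x_0\|\le5L\,d(u,u_0),\qquad\text{for all }u\in V,\tag{1}$$

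$$\mu\{g>26/\varepsilon\}\le\varepsilon,\qquad\int g^\alpha d\mu<\infty\quad\text{for all }\alpha\in(0,1).\tag{2}$$

Whenever $g(u)<\infty$, we have $u\in\operatorname{supp}\mu$ and, for all $v\in V$ and $s>0$,

$$d(u,v)\le\frac{s}{g(u)\varphi(h_\mu(u,s))}\quad\Longrightarrow\quad\|\psi(v)-\psi(u)\|\le24Ls.\tag{3}$$

In particular, $\psi$ is continuous at each such $u$ and, with $t=d(u,v)>0$,

$$\|\psi(v)-\psi(u)\|\le24L\,g(u)\,t\,\varphi(h_\mu(u,t)).\tag{4}$$

Without (H4), part (iii) remains true with $\psi(u)\in\overline{W(u)}$.

**Proof.** Part (i) follows from Proposition 2.2 by letting $\kappa'\downarrow\kappa$ and letting $\|y+z\|$ approach its infimum. Part (ii) follows from (i), because $d(0,F(x,v)+G(x,v))\le l\,d(u,v)$ and $2\kappa l\eta<\delta/3$.

*Step 1. Reduction.* We find a Banach space $E$, sets $T(u)\subset E$ and a point $p_*\in T(u_0)$ with the following property.

**(P)** For $u,v\in V$, the set $T(u)\cap\overline B_E(p_*,\delta/2)$ is closed, and each of its points is within $L\,d(u,v)$ of some point of $T(v)$.

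Under (H4)(a), or without (H4), take $E=X$, $p_*=x_0$ and $T(u)=\overline{W(u)}$. Then (P) follows from (ii).

Under (H4)(b), choose $\kappa'>\kappa$, $l'>l$ and $\theta\in(0,M/2]$ with $(\kappa'+\theta)l'\le L$. Give $E=X\times Y$ the norm $\max\{\|x\|,\theta\|y\|\}$. Put

$$T(u)=\{(x,y):x\in K_\delta,\ y\in F(x,u)\cap(-G(x,u))\},$$

and take $p_*=(x_0,y_0)\in T(u_0)$. Closedness follows from (H2). Let $(x,y)\in T(u)\cap\overline B_E(p_*,\delta/2)$ and $v\ne u$. Choose $y'\in F(x,v)$ and $z'\in G(x,v)$ with $\|y'-y\|+\|z'+y\|\le l'd(u,v)$. Proposition 2.2, applied to $(x,y',z')$, gives a point of $T(v)$ within $(\kappa'+\theta)l'd(u,v)$ of $(x,y)$.

In either case, fix once and for all a choice of the points in (P). We call this choice the *continuation rule*.

*Step 2. Construction.* Let $\xi_0=u_0$. Let $\xi_1,\xi_2,\dots$ have law $\mu$, let $\beta$ be uniform on $[0,1)$, and take all these variables independent. Put $\rho_j=2^{\beta-j}$ for $j\in\mathbb Z$. Let $c_j(u)$ be the first $\xi_m$ within distance $\rho_j$ of $u$, and let $c_j(u)=u$ if there is none.

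As long as $\rho_j\ge d(u,u_0)$, we have $c_j(u)=u_0$, and we put $p_j(u)=p_*$. After that, obtain $p_j(u)\in T(c_j(u))$ from $p_{j-1}(u)$ by the continuation rule.

For $u\ne u_0$, let $J$ be the first index with $\rho_J<d(u,u_0)$. The chain of the points $c_j(u)$ has length at most

$$d(u,u_0)+\rho_J+\sum_{j>J}(\rho_{j-1}+\rho_j)\le5d(u,u_0).$$

Since $5L\eta<\delta/2$, the rule applies at every step, and $p_j(u)$ converges to a point $p(u)$. Moreover,

$$\|p(u)-p_*\|\le5L\,d(u,u_0),\qquad\|p(u)-p_j(u)\|\le3L\rho_j.$$

By (P), $d(p_j(u),T(u))\le L\rho_j$, so $p(u)\in T(u)$. Let $\psi(u)$ be the $X$-component of $p(u)$. Then (1) holds, with $\overline{W(u)}$ in place of $W(u)$ if (H4) is not assumed. Since $p_j(u)$ depends only on $(c_i(u))_{i\le j}$,

$$c_i(u)=c_i(v)\text{ for all }i\le j\quad\Longrightarrow\quad\|\psi(u)-\psi(v)\|\le6L\rho_j.\tag{5}$$

*Step 3. The modulus.* Write $s_m=d(u,\xi_m)$. Call $m$ a *record* if $s_m<s_i$ for all $i<m$. Put $\Delta(s)=\min_j|\rho_j/s-1|$. If $u\in\operatorname{supp}\mu$ and $\inf_ms_m=0$, define

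$$g(u)=1+\sup\Big\{\frac1{\Delta(s_m)\varphi(h_\mu(u,s_m))}:m\text{ is a record},\ s_m>0\Big\},$$

with $\sup\emptyset=0$. Otherwise, put $g(u)=\infty$. The support is separable and has full measure, and $g$ is jointly measurable in $u$ and the random data.

Suppose that $g(u)<\infty$ and $d(u,v)\le a:=s/(g(u)\varphi(h_\mu(u,s)))$. Note that $a\le s$. Let $j$ be the largest index with $\rho_j\ge2s$, and let $i\le j$. The first $m$ with $s_m\le\rho_i+a$ is a record.

If $s_m>\rho_i-a$, then $s_m\ge s$. Hence

$$\Delta(s_m)\le\frac a{s_m}\le\frac1{g(u)\varphi(h_\mu(u,s_m))},$$

contrary to the definition of $g$. So $s_m\le\rho_i-a$, and therefore $c_i(u)=c_i(v)=\xi_m$. As $\rho_j<4s$, (5) gives (3). To obtain (4), take $s=t\,g(u)\varphi(h_\mu(u,t))$, which is at least $t$.

*Step 4. The size of $g$.* Fix $u\in\operatorname{supp}\mu$. Almost surely, $\inf_ms_m=0$. For $0<a\le1/4$,

$$\mathbb P(\Delta(s)<a)\le\log\frac{1+a}{1-a}\le4a,$$

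and the bound $4a$ is trivial for larger $a$.

Put $q(b)=\mu(\overline B_V(u,d(u,b)))$, so that $\mu\{q\le a\}\le a$. Given $\xi_m=b$ with $m\ge1$, the index $m$ is a record with probability at most $(1-q(b))^{m-1}$. Summing over $m$, and splitting according to $2^{-i-1}<q\le2^{-i}$, we get

$$\mathbb E\sum_{\text{records}}\frac1{\varphi(h_\mu(u,s_m))}\le1+\int\frac{d\mu}{q\,\varphi(\log(1/q))}\le1+\sum_{i\ge0}\frac2{\varphi(i)}\le3.$$

Since $\beta$ is independent of the $\xi_m$, a union bound gives $\mathbb P(g(u)-1>\lambda)\le12/\lambda$. Thus $\mathbb P(g(u)>\lambda)\le13/\lambda$ for all $\lambda>0$.

By Fubini's theorem, all the integrals in (2) are almost surely finite, and $\mathbb E\,\mu\{g>26/\varepsilon\}\le\varepsilon/2$. So (2) holds with probability at least $1/2$. Fix such a realization. □

**Remark 3.1.** By Proposition 2.1, the hypotheses of either Theorem 3.1 or Theorem 3.2 of Ref. 1 imply (H1) and (H2), and $\kappa$ is the constant found there. Part (i) at $x=x_0$ gives Bian's existence and convergence statements. Part (ii) gives his pseudo-Lipschitz estimate, whose proof in Ref. 1 uses (H3). The new conclusion is (iii).

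Condition (H4) only ensures that limits of solutions are solutions. Its case (a) is automatic if $G$ has compact values, and in particular if $G$ is single-valued. It is also automatic in Theorem 3.2 of Ref. 1, where $d(0,F(\cdot,u)+G(\cdot,u))$ is continuous and is attained.

A *modulus* will mean a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Formulas such as $t\log^\alpha(1/t)$ refer to small $t$. Consider the condition

$$\int_0^1\frac{dt}{\omega(t)}<\infty,\tag{6}$$

which is the negation of Osgood's condition. Under (6), the function $\varphi_\omega(a)=2^a\omega(2^{-a})$ is nondecreasing and $\sum_i1/\varphi_\omega(i)<\infty$.

**Corollary 3.1.** Suppose that (H1)–(H4) hold with $U\subset\mathbb R^n$. Let $\mu$ be any Borel probability measure on $V$, and let $\omega$ be a modulus satisfying (6). Then there is $\psi$ satisfying (1) and

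$$\|\psi(v)-\psi(u)\|=O(\omega(d(u,v)))\quad\text{as }v\to u,\quad\text{for }\mu\text{-almost every }u.\tag{7}$$

**Proof.** The dyadic cubes of side $2^{-i}$ that meet $V$ and have measure below $2^{-i(n+1)}$ have total measure $O(2^{-i})$. By the Borel–Cantelli lemma, for almost every $u$ we have $h_\mu(u,t)\le(n+2)\log(1/t)$ for small $t$. Use (4) with $\varphi(a)=C\varphi_\omega(a/(n+2))$, which is admissible for large $C$. □

**Remark 3.2.** At an atom of $\mu$, the function $h_\mu(u,\cdot)$ is bounded, so (4) is a pointwise Lipschitz estimate. This can be arranged on any prescribed countable set of parameters.

If $U=\mathbb R^n$, take normalized Lebesgue measure on $V$ and $\varphi(a)=2(1+a)^2$. Then $\psi\in W^{s,p}(V;X)$ whenever $s>0$, $p\ge1$ and $sp<1$. Indeed, $\psi$ is bounded, so $\|\psi(v)-\psi(u)\|^p$ is dominated by a multiple of the $\alpha$-th power of the right side of (4), for any $\alpha\in(sp,1)$. The claim then follows from (2).

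When $X$ is finite dimensional, the geometry of the parameter space can be removed from the estimate.

**Theorem 3.2.** Suppose that (H1)–(H3) and (H4)(a) hold, with $1\le N=\dim X<\infty$. Let $\mu$ be any Borel probability measure on $V$, let $\varphi$ be admissible, and let $\varepsilon\in(0,1)$. Then there are a selection $\psi$ of $W$ on $V$ and a Borel function $g\ge1$, finite almost everywhere, such that $\mu\{g>82N/\varepsilon\}\le\varepsilon$ and

$$\|\psi(u)-x_0\|\le8L\,d(u,u_0),\qquad\|\psi(v)-\psi(u)\|\le4L\,g(u)\,t\,\varphi(\log(2\eta/t))$$

for all $u,v\in V$ with $t=d(u,v)>0$. In particular, (7) can be attained for every modulus satisfying (6).

**Proof.** Take $T=\overline W$. If $\|p-x_0\|\le2L\eta$, the points of $T(u)$ nearest to $p$ lie in $\overline B_X(x_0,5L\eta)$. By (P), $u\mapsto d(p,T(u))$ is therefore Lipschitz with constant $L$ on $V$.

Fix a $1/4$-net of the closed unit ball of $X$ with $m\le9^N$ points. For each $j\ge0$, order it at random as $q_{j,1},\dots,q_{j,m}$, put $q_{j,0}=0$, and choose $\tau_j$ uniformly in $[1/4,1/2]$. All these choices are independent.

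Let $r_j=2^{-j}\eta$ and $p_0(u)=x_0$. Given $p_j(u)$ with $d(p_j(u),T(u))\le Lr_j$, put

$$a_{j,i}(u)=d(p_j(u)+Lr_jq_{j,i},T(u))/(Lr_j).$$

One of these numbers is at most $1/4$. Let $p_{j+1}(u)=p_j(u)+Lr_jq_{j,i}$ for the first $i$ with $a_{j,i}(u)\le\tau_j$. Then $d(p_{j+1}(u),T(u))\le Lr_{j+1}$.

All points considered lie in $\overline B_X(x_0,2L\eta)$. The limit $\psi(u)$ of $p_j(u)$ belongs to $W(u)$, and $\|\psi(u)-p_j(u)\|\le2Lr_j$. Also, $p_{j+1}(u)=x_0$ as long as $r_j\ge4d(u,u_0)$. This gives the first estimate.

Call $i$ a record if $a_{j,i}(u)<a_{j,i'}(u)$ for all $i'<i$. Let $\Delta_j(u)$ be the least value of $|a_{j,i}(u)-\tau_j|$ over the records. The expected number of records is at most $1+\sum_{i=1}^m1/i\le5N$, so $\mathbb P(\Delta_j(u)<a)\le40Na$. Hence the function

$$g(u)=1+\sup_j\frac1{\Delta_j(u)\varphi(j)}$$

satisfies $\mathbb P(g(u)>\lambda)\le41N/\lambda$. Fix a realization as in Step 4 above.

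If $p_j(u)=p_j(v)$ and $t<r_j\Delta_j(u)$, the same index $i$ is selected for $u$ and $v$. So, if $j$ is the first index with $p_{j+1}(u)\ne p_{j+1}(v)$, then

$$r_j\le t\,g(u)\varphi(j),\qquad\|\psi(u)-\psi(v)\|\le4Lr_j.$$

Either $r_j<t$ or $j\le\log(\eta/t)$, and the second estimate follows in both cases. For (7), take $\varphi$ to be a multiple of $\varphi_\omega$. □

## 4. Optimality of the Modulus

Let $T:U\to2^X$ be Lipschitz, with closed values in a fixed ball. Take

$$K=Y=X,\qquad F(x,u)=x,\qquad G(x,u)=-T(u),\qquad x_0\in T(u_0).$$

Then (H1)–(H4) and the hypotheses of Theorem 3.1 of Ref. 1 hold, with $\gamma=k=0$ and $M=1$. For large $\delta$, we have $W=T$.

Given a measure $\mu$, we say that $T$ *excludes* $\omega$ if there are no set $A$ with $\mu(\overline A)>0$, selection $\psi$ of $T$ on $A$, and constant $C$ such that

$$\|\psi(a)-\psi(a')\|\le C\omega(d(a,a')),\qquad\text{for all }a,a'\in A.\tag{8}$$

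In that case, every selection on an open set violates the estimate in (7) at almost every point. Indeed, selections are bounded, so the points where the estimate holds form a countable union of sets satisfying (8).

Call a loop $b:[0,1]\to U$ *$r$-twisted* if $T(b(s))=T^+(s)\cup T^-(s)$, where the sets $T^\pm(s)$ are Hausdorff continuous in $s$, are at distance at least $r$ from each other, and satisfy $T^\pm(1)=T^\mp(0)$.

**Lemma 4.1.** Let $T$ be compact-valued and Lipschitz with constant 1, and let (8) hold. If $0<\rho\le r/8$ and $C\omega(3\rho)\le r/4$, then every $r$-twisted loop contains a point at distance at least $\rho$ from $A$.

**Proof.** Suppose not. Take $0=s_0<\dots<s_m=1$ so that $b$ and $T^\pm$ move by at most $\rho$ at each step. Choose $a_i\in A$ within $\rho$ of $b(s_i)$, and $y_i\in T(b(s_i))$ within $\rho$ of $\psi(a_i)$, with $a_m=a_0$ and $y_m=y_0$. Then $\|y_{i+1}-y_i\|\le r/2$.

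If $y_i\in T^\pm(s_i)$, then $d(y_{i+1},T^\pm(s_{i+1}))<r$, so $y_{i+1}\in T^\pm(s_{i+1})$ with the same sign. Thus $y_0$ lies in both $T^+(0)$ and $T^-(0)$, which is impossible. □

**Theorem 4.1.** If a modulus $\omega$ fails (6), then a compact-valued Lipschitz mapping $T$ excludes $\omega$ in each of these settings:

(i) $U=\mathbb R^2$ with Lebesgue measure, and $X$ is the space $c_0$ of complex null sequences, regarded as a real space.

(ii) $U$ is a compact metric space with a probability measure, and $X=\mathbb R^2$.

Moreover, $t\log(1/t)$ is excluded by such a mapping with $X=\mathbb R^2$, for a probability measure on a compact set $U\subset\mathbb R^2$.

**Proof.** Put $r_j=3^{-j}$ for $j\ge1$. Suppose that (8) holds with $\mu(\overline A)>0$ for one of the mappings defined below. We may assume that $A$ is bounded and that $C\omega(t)\ge t$ on $[0,1]$.

Define $\delta_j$ by $C\omega(3\delta_j)=r_j/4$, so that $\delta_j\le r_j/12$. Since

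$$\int_{3\delta_{j+1}}^{3\delta_j}\frac{dt}{\omega(t)}\le36C\,\frac{\delta_j-\delta_{j+1}}{r_j},$$

the series $\sum_j(\delta_j-\delta_{j+1})/r_j$ diverges. The shells

$$S_j=\{u:\delta_{j+1}<d(u,A)<\delta_j\}\tag{9}$$

are disjoint and have finite total measure. By Lemma 4.1, an $r_j$-twisted circle that meets $\overline A$ spends length at least $\delta_j-\delta_{j+1}$ in $S_j$.

(i) Let $f(s,t)=\sin s+i\sin t$ and

$$T(u)=\{(r_jw_j)_{j\ge1}:w_j^2=|f(u/r_j)|\,f(u/r_j)\}.$$

The mapping $\zeta\mapsto\{w:w^2=|\zeta|\zeta\}$ preserves absolute values and halves angles, so it is Lipschitz with constant 1. The same is therefore true of $T$, whose values are compact.

Consider the circles with centre in $2\pi r_j\mathbb Z^2$ and radius in $[r_j,2r_j]$. On each of them, $f(u/r_j)$ has absolute value at least $1/2$ and winds once around 0. Splitting $T$ according to the branch of $w_j$ shows that these circles are $r_j$-twisted. Their union $O_j$ is periodic with density $3/(4\pi)$, so $\mu(\overline A\cap O_j)\to3\mu(\overline A)/(4\pi)$. Polar coordinates give

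$$\mu(S_j)\ge\mu(\overline A\cap O_j)\,\frac{\delta_j-\delta_{j+1}}{4\pi r_j}.$$

Summation over $j$ is a contradiction.

(ii) Let $U$ be the set of sequences of unimodular complex numbers, with Haar measure, and put

$$d(u,v)=\sum_jr_j|u_j-v_j|,\qquad T(u)=\Big\{\sum_jr_jw_j:w_j^2=u_j\Big\}\subset\mathbb C.$$

Again $T$ is compact-valued and Lipschitz with constant 1. Two choices of roots that first differ at index $i$ give sums at distance at least $2r_i-2\sum_{m>i}r_m\ge r_i$. Hence each circle obtained by varying $u_j$ alone is $r_j$-twisted. Fubini's theorem gives $\mu(S_j)\ge\mu(\overline A)(\delta_j-\delta_{j+1})/(2\pi r_j)$, again a contradiction.

For the last assertion, use the formulas of (ii) with

$$r_1=1,\qquad r_{j+1}=r_j/(10m_j),\qquad m_j=\lceil(j+4)\log(j+4)\log\log(j+4)\rceil.$$

The coordinate circles remain $r_j$-twisted. Restrict $T$ to $U_0=\{u:u_j^{m_j}=1\text{ for all }j\}$, with the product of the uniform measures. If two points of $U_0$ first differ at $j$, the $j$-th term of their distance is at least $40r_{j+1}$, and the later terms total at most $3r_{j+1}$. So $u\mapsto\sum_j r_ju_j$ embeds $U_0$ bi-Lipschitzly in $\mathbb C$.

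Suppose that $A\subset U_0$ satisfies (8) with $\omega(t)=t\log(1/t)$. Since $\log(1/r_{j+1})=O(j\log j)=o(m_j)$, Lemma 4.1 applies for large $j$ with $r=r_j$ and $\rho=4r_j/m_j$. Fix the first $j-1$ coordinates. If $A$ met all $m_j$ cylinders obtained by fixing $u_j$ as well, a whole $j$-th coordinate circle would lie within $\pi r_j/m_j+3r_{j+1}<\rho$ of $A$. So $\overline A$ misses one of these cylinders. Consequently $\mu(\overline A)\le\prod_{j\ge j_0}(1-1/m_j)=0$ for some $j_0$. □

Thus (6) is necessary and sufficient both in Corollary 3.1 and in the last assertion of Theorem 3.2. Example (i) relies on the supremum norm, in which the Lipschitz constants of different scales do not add up. Nevertheless, the power of the logarithm is no better in a Hilbert space.

**Theorem 4.2.** There is a Lipschitz mapping $T:\mathbb R^2\to2^{\ell^2}$, with closed values in the closed unit ball, that excludes $t\log^\alpha(1/t)$ for Lebesgue measure and every $\alpha\in[0,1)$.

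**Proof.** *Step 1. A tree.* Fix an integer $n\ge2$. The vertices of the tree $\mathcal T_n$ are the words $(z_0,\dots,z_i)$ in $\mathbb Q^2$ with $z_0=0$ and increments of norm at most 1. Each word is joined to its one-letter extensions. Let $P:\mathcal T_n\to\mathbb R^2$ send a word to its last letter and be affine on edges.

We define edge lengths and certain vertices, called *nodes*, recursively. A node $\nu$ carries $s_\nu=P(\nu)$, a vector $b_\nu$ and an integer $t_\nu$. The root is a node with $b_\nu=0$ and $t_\nu=1$. After a node $\nu$, an edge with increment $v$ has length

$$\theta=|v-b_\nu/t_\nu|+1/\min\{4t_\nu,n\}.$$

This rule is used along each branch up to the first vertex $\nu'$ at distance at least 1 from $\nu$. That vertex is a node, called a *child* of $\nu$. We put $b_{\nu'}=s_{\nu'}-s_\nu$, and $t_{\nu'}$ is the number of edges from $\nu$ to $\nu'$. These edges form a *stage*. Thus

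$$\theta\le3,\qquad|b_{\nu'}|\le t_{\nu'}\le\min\{4t_\nu,n\},\qquad d(\nu,\nu')\le4.$$

If $p$ lies between $\nu$ and a child, at distance $\sigma$ from $\nu$, then adding the increments gives

$$|P(p)-s_\nu-\lambda b_\nu|\le\sigma\quad\text{for some }\lambda\in[0,4\sigma].\tag{10}$$

*Step 2. An energy bound.* Let $I$ be a block of $n^3$ consecutive edges of a branch, with increments $v_i$ and lengths $\theta_i$. We claim that, with an absolute constant $C_0$ and for every $m\in\mathbb R^2$,

$$\sum_{i\in I}\theta_i^2\le C_0\Big(\sum_{i\in I}|v_i-m|^2+n\Big).\tag{11}$$

Number the complete stages in $I$ as $0,\dots,q$. Let stage $k$ have $t_k$ edges and mean increment $m_k$, and let $E_k$ be the sum of $|v_i-m|^2$ over it. The edges outside stages $1,\dots,q$ contribute at most $27n$ to the left side of (11).

For $k\ge1$, let $e_k$ be the sum of $|v_i-m_{k-1}|^2$ over stage $k$. Since $t_k\le4t_{k-1}$ and $t_{k-1}|m_{k-1}-m|^2\le E_{k-1}$, we have $e_k\le2E_k+8E_{k-1}$.

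Stage $k$ has length at least 1. So either $\sum|v_i-m_{k-1}|\ge1/2$ on it, which gives $1/t_k\le4e_k$, or $t_k\ge\min\{2t_{k-1},n/2\}$. In all cases,

$$1/t_k\le4e_k+1/(2t_{k-1})+4t_k/n^2.$$

Summing gives $\sum_{k\ge1}1/t_k\le8\sum_{k\ge1}e_k+1+8n$. The contribution of stage $k$ to $\sum\theta_i^2$ is at most $2e_k+2/t_k$, and (11) follows.

*Step 3. An obstruction.* Put $D=120\log n$. Let cyclically indexed points $y_i$ go once, in order, around a circle of radius $D$, in arcs of length at most 1. We claim that there are no $p_i\in\mathcal T_n$ with

$$|P(p_i)-y_i|\le4,\qquad d(p_i,p_{i+1})\le10^{-3},\qquad\text{for all }i.\tag{12}$$

Suppose that there are. For a node $\nu$, let $I_\nu$ be the set of $i$ for which $p_i$ lies in the subtree rooted at $\nu$. Call $y_i$ a *boundary point* of $\nu$ if $i\in I_\nu$ and a neighbouring index is not in $I_\nu$. Then $d(p_i,\nu)\le10^{-3}$, so (10) gives

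$$|y_i-s_\nu-\lambda b_\nu|\le5\quad\text{for some }\lambda\in[0,0.004].\tag{13}$$

Call $\nu$ *wide* if two of its boundary points are at least $D/4$ apart. In that case, (13) gives $|b_\nu|\ge40D$, and every point $y$ of the circle satisfies $|y-s_\nu|\le|b_\nu|/4$. If $\nu$ and its child $\nu'$ are both wide, then $|b_{\nu'}|\le(|b_\nu|+|b_{\nu'}|)/4$, that is, $|b_{\nu'}|\le|b_\nu|/3$. So a run of consecutive wide nodes has at most $\log n$ members.

Put $\Lambda_\nu=s_\nu+\mathbb Rb_\nu$. For any child $\nu'$ of $\nu$, (10) gives $d(s_{\nu'},\Lambda_\nu)\le4$. Hence

$$d(s_{\nu'}+\lambda b_{\nu'},\Lambda_\nu)\le8\quad\text{for }|\lambda|\le1.\tag{14}$$

If $\nu'$ is wide, the projection onto $\Lambda_{\nu'}$ of any point $y$ of the circle has the form appearing in (14). Therefore

$$d(y,\Lambda_\nu)\le d(y,\Lambda_{\nu'})+8.\tag{15}$$

If $\nu$ is not wide, fix an arc of diameter less than $D/4$ that contains its boundary points. The indices of the points outside this arc are either all in $I_\nu$ or all outside $I_\nu$. Call $\nu$ *large* in the first case and *small* in the second. The root is large, and only finitely many sets $I_\nu$ are nonempty. So we can choose a large node $\nu_0$ with no large proper descendant.

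Let $i\in I_{\nu_0}$. List the nodes $\nu_0,\nu_1,\dots$ on the way to $p_i$, and let $\nu_1,\dots,\nu_q$ be the maximal initial run of wide ones, with $q\ge0$. If $\nu_q$ is the last node listed, (10) gives $d(y_i,\Lambda_{\nu_q})\le8$. Otherwise $\nu_{q+1}$ is small, so $y_i$ is within $D/4$ of one of its boundary points. Then (13) and (14) give $d(y_i,\Lambda_{\nu_q})\le D/4+13$. In both cases, (15) yields

$$d(y_i,\Lambda_{\nu_0})\le D/4+13+8\log n\le D/2.$$

However, an open arc of length $2\pi D/3$ lies at distance greater than $D/2$ from $\Lambda_{\nu_0}$. Since $\nu_0$ is large, this arc contains some $y_i$ with $i\in I_{\nu_0}$. This contradiction proves the claim.

*Step 4. The mapping.* With length measure, $L^2(\mathcal T_n)$ is a separable Hilbert space. Put $\chi(s)=\max\{0,\min\{s,1-s\}\}$. Let $\Phi_n(p)$ be the function equal to $\chi(d(p,\cdot))$ on the segment from the root to $p$, and to 0 elsewhere.

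Then $\|\Phi_n(p)\|\le1$. Also, $\Phi_n$ is Lipschitz with constant 1, because $\|\chi'\|_{L^2(\mathbb R)}=1$. If $d(p,p')>10^{-3}$, one of the two points is farther than $1/2000$ from their last common ancestor. Hence

$$\|\Phi_n(p)-\Phi_n(p')\|\ge c_*:=\Big(\int_0^{1/2000}s^2ds\Big)^{1/2}.\tag{16}$$

Let $n_j=j+1$, $\tau_0=1$ and $\tau_j=\tau_{j-1}/n_j^3$. Identify $\bigoplus_{j\ge1}L^2(\mathcal T_{n_j})$ with $\ell^2$. Consider paths $c:[0,\infty)\to\mathbb R^2$ that start at 0, are Lipschitz with constant 1, and take rational times into $\mathbb Q^2$.

For each $j\ge1$, the samples $c(i\tau_j)/\tau_j$ define a branch of $\mathcal T_{n_j}$. On $[i\tau_j,(i+1)\tau_j)$, let $\theta_j(t)$ be the length of its $i$-th edge, with $\theta_j=0$ for $i=0$. Let $\mathsf E_j$ denote averaging over these intervals, which we call the intervals of generation $j$.

Let $J$ be of generation $j-1$. Apply (11) to the edges whose increments are the values of $\mathsf E_jc'$ on $J$, with $m$ the mean of $c'$ on $J$. The shift by one index costs at most $9\tau_j$, and we obtain

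$$\int_J\theta_j^2\le(C_0+9)\Big(\int_J|\mathsf E_jc'-\mathsf E_{j-1}c'|^2+|J|/n_j^2\Big).$$

Martingale differences are orthogonal and $|c'|\le1$. So there is an absolute constant $C_1$ with $\int_J\sum_{i>j}\theta_i^2\le C_1|J|$ for every $J$ of generation $j$. The set

$$Z_j=\Big\{t:\sum_{i>j}\theta_i(t)^2\le2C_1\Big\}$$

therefore fills at least half of each such $J$. This way of making a square function bounded is borrowed from Ref. 17.

Let a marker $p_j(t)$ start at the root. During $[i\tau_j,(i+1)\tau_j)$, $i\ge1$, it travels along the $i$-th edge. It moves with speed $2\theta_j/\tau_j$ at times in $Z_j$, rests at other times, and stops on reaching the end of the edge. It always has time to finish, and

$$|P(p_j(t))-c(t)/\tau_j|\le2.\tag{17}$$

Put $\Psi(c,t)=(\tau_j\Phi_{n_j}(p_j(t)))_{j\ge1}$. This point lies in the closed unit ball and depends only on $c|_{[0,t]}$. By considering the least $j$ with $t\in Z_j$, we see that

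$$\sum_{j:\,t\in Z_j}\theta_j(t)^2\le9+2C_1.$$

By Minkowski's inequality, $\Psi(c,\cdot)$ is Lipschitz with constant $L_0=2(9+2C_1)^{1/2}$.

For $u\in\mathbb Q^2$, let $T(u)$ be the closure of the set of all $\Psi(c,t)$ with $t$ rational and $c(t)=u$. Such a path can be continued along a segment to any $v\in\mathbb Q^2$, in any rational time exceeding $|u-v|$. So $T$ is Lipschitz with constant $L_0$. It extends to $\mathbb R^2$ by completeness of the Hausdorff metric.

*Step 5. Conclusion.* Suppose that (8) holds with $\omega(t)=t\log^\alpha(1/t)$ and $\mu(\overline A)>0$. As before, assume that $A$ is bounded and that $C\omega(t)\ge t$ on $[0,1]$. Define $\delta_j$ by $C\omega(3\delta_j)=c_*\tau_j/2$. Then $\delta_j\le\tau_j$ and, by concavity, $\delta_{j+1}\le\delta_j/2$. Since $\log(1/\tau_j)=O(j\log j)$, the ratio $\delta_j/\tau_j$ is, for large $j$, at least a positive multiple of $(j\log j)^{-\alpha}$.

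Every circle of radius $R_j=120\tau_j\log n_j$ contains a point at distance at least $\delta_j$ from $A$. If not, take points $u_i$ around it in arcs of length at most $\delta_j$, and points $a_i\in A$ within $\delta_j$ of them. By the definition of $T$, there are paths $c_i$ and times $t_i$ with

$$|c_i(t_i)-a_i|\le\tau_j,\qquad\|\Psi(c_i,t_i)-\psi(a_i)\|<c_*\tau_j/4.$$

Consecutive points $\Psi(c_i,t_i)$ are less than $c_*\tau_j$ apart. By (16) and (17), their $j$-th markers satisfy (12) with $y_i=u_i/\tau_j$. This contradicts Step 3.

Define $S_j$ by (9). For each $a\in\overline A$, the circle $\vartheta\mapsto a+R_j(e^{i\vartheta}-1)$ spends length at least $\delta_j/2$ in $S_j$. Integration over $a$ gives

$$\mu(S_j)\ge\mu(\overline A)\,\delta_j/(4\pi R_j).$$

The series $\sum_j\delta_j/R_j$ diverges because $\alpha<1$, whereas the shells have finite total measure. This contradiction completes the proof. □

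**Remark 4.1.** All the examples use a set-valued $G$, so no optimality is claimed for single-valued equations. We also leave open the best modulus when $U$ and $X$ are both finite dimensional and $\mu$ is Lebesgue measure. Corollary 3.1 applies in that case, but our finite-dimensional example uses a singular measure.
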